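# How Much Skew Is Enough? Sharp Variance Bounds for Skew Rényi Contrastive Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive objectives can be stabilized by mixing a fraction $\alpha$ of the positive distribution into the negative one. Since this introduces bias, one would like $\alpha$ to be as small as the variance allows. Lee and Shin gave a variance bound for the skew KL objective that requires $\alpha\gg n^{-1/2}$, up to logarithms, and a critic that attains the empirical divergence. We determine the worst-case variance up to constants, for every Rényi order $\gamma>0$, every $\alpha\le 1/2$ and all sample sizes. With $n$ positives and $n$ negatives, it vanishes if and only if $n\alpha^{\kappa}\to\infty$, where $\kappa=\max\{\gamma,1,1/\gamma-1\}$. In particular, the threshold for KL divergence is $1/n$. For $\gamma\le2$, the same bound holds for every Lipschitz critic class, in any dimension. We also determine the worst-case variance over arbitrary classes with a clipped output, where the exponent becomes $2\kappa$. Finally, for $\gamma\ge1$, we show that every such class recovers the exponent $\kappa$ at most batch sizes, even with in-batch negatives.

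## 1 Introduction

Many contrastive methods maximize a variational form of a divergence between a distribution $P$ of positive pairs and a distribution $Q$ of negative pairs [2, 3, 4]. The resulting estimates can have variance exponential in the divergence [5]. Lee and Shin [1] addressed this by replacing $Q$ with $\alpha P+(1-\alpha)Q$, and built RényiCL on the resulting skew Rényi divergence.

Their main guarantee [1, Theorem 4.3] concerns the KL objective on $m$ positives and $n$ negatives. If the trained objective is within $\varepsilon_f$ of the skew divergence between the empirical distributions, the guarantee bounds its variance by
$$
c_1\varepsilon_f+\frac{c_2(\alpha)}{\min\{m,n\}}+\frac{c_3\log^2(\alpha m)}{m}+\frac{c_4\log^2(c_5n)}{\alpha^2n},\tag{1}
$$
where $c_2(\alpha)=1/\alpha$ in the worst case. (The constants in their appendix give $\log^2(m/\alpha)$ in the third term.) For Rényi divergence they sketch the case $\gamma=2$.

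In this paper, we replace (1), under the same hypothesis, by
$$
2\varepsilon_f^2+\frac{2(3+\log(1/\alpha))^2}{m}+\frac{4}{\alpha n}.\tag{2}
$$
The last two terms are optimal up to constants when $\alpha n\ge1$. This is one case of Theorem 4.1, which gives matching upper and lower bounds for every order and all sample sizes.

The hypothesis behind (1) is restrictive. For continuous data the two empirical distributions have disjoint supports, so their skew divergence is a constant. We therefore also study the objective optimized over a restricted class. For $\gamma\le2$, Lipschitz classes obey the same bound. Arbitrary classes with a clipped output obey a weaker bound, which is again sharp and involves no measure of complexity (Theorem 4.2). The extremal classes are those whose capacity to memorize runs out at the given sample size. For $\gamma\ge1$, we show that a fixed class can behave this way at only a small fraction of batch sizes (Theorem 5.1).

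## 2 Related Works

Song and Ermon [5] and McAllester and Stratos [6] established limitations of variational mutual information estimators. Remedies include interpolation [3], reweighting [4], clipping [5] and skew $\chi^2$ objectives [7]. Ryu et al. [8] found a flaw in a separate claim of [1], which identifies the finite-sample CPC optimum with the skew KL divergence. We do not use that claim.

The closest work concerns plug-in estimators. Liu et al. [9] proved concentration for skew divergences by bounded differences, and (1) is derived from their inequality. Bu et al. [10] and Han et al. [11] studied KL estimation on finite alphabets when the density ratio is at most $R$. Their minimax risk contains the terms $\log^2R/m+R/n$, which have the form of (2) with $R=1/\alpha$. Our bounds need neither a finite alphabet nor any assumption on $P$ and $Q$.

Birrell et al. [12] introduced neural estimation of Rényi divergence. Sreekumar and Kato [13] and Kim et al. [14] gave deviation bounds for bounded critic classes of controlled complexity. Those results bound the distance to a population value, whereas we bound the variance for classes of unrestricted size. Lipschitz critics appear in related objectives of Ozair et al. [15] and Birrell et al. [16].

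Our proofs use the linear variational form of Nguyen et al. [17], the lattice comparison argument of Topkis [18], and the Efron–Stein and self-bounding methods presented in [19]. Our memorization example adapts the classical extremal function for Hamming concentration, the distance to a Hamming ball. Telescoping over sample sizes is also a familiar device in stability arguments.

## 3 Preliminaries

### 3.1 Skew Rényi divergence

Fix $\gamma>0$ and $\alpha\in(0,1/2]$, and put $\bar\alpha=1-\alpha$. We write $\mu g=\int g\,d\mu$. With $M=\alpha P+\bar\alpha Q$, the $\alpha$-skew Rényi divergence is
$$
R_\gamma^{(\alpha)}(P\|Q)=\frac1{\gamma(\gamma-1)}\log P\Big[\Big(\frac{dP}{dM}\Big)^{\gamma-1}\Big].
$$
At $\gamma=1$ it is $D_{\rm KL}(P\|M)$. Throughout, $\lesssim$, $\asymp$ and the letter $c$ involve positive constants that depend only on $\gamma$.

### 3.2 Variational estimators and critic classes

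Let $X_1,\dots,X_m\sim P$ and $Y_1,\dots,Y_n\sim Q$ be independent, with empirical distributions $P_m$ and $Q_n$. The empirical RMLCPC objective of [1] is
$$
\hat{\mathcal I}(f)=\frac1{\gamma-1}\log P_me^{(\gamma-1)f}-\frac1\gamma\log\big(\alpha P_me^{\gamma f}+\bar\alpha Q_ne^{\gamma f}\big),\tag{3}
$$
where the first term is $P_mf$ if $\gamma=1$. For a nonempty class $\mathcal F$ of bounded measurable critics, we study the trained objective
$$
Z=\sup_{f\in\mathcal F}\hat{\mathcal I}(f).
$$
We work on standard Borel spaces and assume that such suprema are measurable. We consider three increasingly general kinds of class.

- The **unrestricted class** contains all bounded measurable functions. Here $Z=R_\gamma^{(\alpha)}(P_m\|Q_n)$ by [12].
- A **Lipschitz class** consists of all bounded measurable $f$ with $f(x)-f(y)\le d(x,y)$ for all $x,y$, where $d$ is any function with values in $[0,\infty]$. Examples are Lipschitz balls in any metric, monotone critics, and critics of bounded oscillation.
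- A class is **clippable** if it is closed under $f\mapsto a_0+\min\{\max\{f,a_1\},a_2\}$ for all real $a_0$ and $a_1\le a_2$. Any network becomes clippable when this map is appended with three trainable parameters.

A clippable class contains the constants. Together with the power mean inequality, this gives
$$
0\le Z\le\gamma^{-1}\log(1/\alpha).\tag{4}
$$
If a data-dependent critic satisfies $|\hat{\mathcal I}(\hat f)-Z|\le\varepsilon_f$, then
$$
\operatorname{Var}\hat{\mathcal I}(\hat f)\le2\varepsilon_f^2+2\operatorname{Var}Z.\tag{5}
$$
It therefore suffices to study $Z$.

## 4 Variance of Variational Skew Rényi Estimators

### 4.1 Challenges in bounding the variance of a trained objective

At $\gamma=1$, a single negative can change $Z$ by about $1/(\alpha n)$. Summing the squares of these changes gives $1/(\alpha^2n)$. To do better, one must show that few negatives are this influential at once. A negative with a small fitted score may still be influential, because the critic can change a great deal when that negative is removed. Whether this happens depends on the class.

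To state the rates, let $\Lambda(t)=\log^2(1+\sqrt t)$. Then $\Lambda(t)\asymp t$ for $t\le1$, and $\Lambda(t)\asymp(1+\log t)^2$ for $t\ge1$. Define
$$
r=\alpha^{\max\{\gamma,1\}},\qquad 
s=\begin{cases}\alpha^{\gamma-1},&\gamma>1,\\ \alpha^{1/\gamma-1},&\gamma<1,\end{cases}
\qquad\kappa=\max\{\gamma,1,1/\gamma-1\}.
$$

### 4.2 The sharp rate for unrestricted and Lipschitz critics

**Theorem 4.1.** *For the unrestricted class and all $\gamma>0$, $\alpha\in(0,1/2]$ and $m,n\ge1$,*
$$
\sup_{P,Q}\operatorname{Var}Z\asymp\Lambda\Big(\frac1{rn}\Big)+
\begin{cases}
\Lambda\big((sm)^{-1}\big),&\gamma\ge1/2,\ \gamma\ne1,\\
\log^2(1/\alpha)/m,&\gamma=1,\\
\Lambda\big((sm)^{-2\gamma}\big),&\gamma<1/2.
\end{cases}
$$
*The lower bound holds already for Bernoulli distributions of full support. If $\gamma\le2$, the upper bound holds for every Lipschitz class. If $\gamma=1$, every Lipschitz class satisfies*
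$$
\operatorname{Var}Z\le\frac{(3+\log(1/\alpha))^2}m+\frac2{\alpha n}.
$$

The upper bounds are proved in Appendix A.2 and the lower bound in Appendix A.4. The main idea is to remove a sample gradually. When its weight is multiplied by $w\le1$, the optimal normalized $e^f$ changes everywhere by a factor between $w$ and $1/w$. Integrating over $w$ bounds the influence of the sample by its own fitted score, and the optimality conditions control the sum of these bounds.

Combining Theorem 4.1 with (5) gives (2). For $m=n$, the worst-case variance vanishes exactly when $n\alpha^\kappa\to\infty$. Thus the rule $\alpha\gg n^{-1/2}$ is sharp at $\gamma=2$, conservative for $1/3<\gamma<2$, and insufficient for $\gamma>2$.

### 4.3 Arbitrary critic classes double the exponent

**Theorem 4.2.** *For all $\gamma>0$, $\alpha\in(0,1/2]$ and $m,n\ge1$,*
$$
\sup_{P,Q,\ \mathcal F\ \mathrm{clippable}}\operatorname{Var}Z\asymp\Lambda\Big(\frac1{r^2n}\Big)+
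\begin{cases}
\Lambda\big((sm)^{-1}\big),&\gamma>1,\\
\log^2(m/\alpha)/m,&\gamma=1,\\
\Lambda\big((s^2m)^{-\gamma}\big),&\gamma<1.
\end{cases}
$$
*The lower bound holds already for pairs with bounded $dP/dQ$.*

The proof is in Appendices A.3 and A.4. For $m=n$, the condition for vanishing variance is now $n\alpha^{2\kappa}\to\infty$. The first term is attained by a critic that selects a region and can exclude up to $n/2$ individual points from it. If the region has $Q$-mass $1/2$, the number of negatives left in it fluctuates between $0$ and order $\sqrt n$.

## 5 Rényi Contrastive Learning with In-Batch Negatives

In practice, positives and negatives come from the same batch. Let $(V_i,V_i')$ be i.i.d. pairs of views. Let $Z_B$ be the supremum of (3) over $\mathcal F$, with $P_m$ and $Q_n$ replaced by
$$
\mu_B=\frac1B\sum_{i\le B}\delta_{(V_i,V_i')},\qquad
\nu_B=\frac1{B(B-1)}\sum_{i\ne j\le B}\delta_{(V_i,V_j')}.
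$$

**Theorem 5.1.** *Let $\gamma\ge1$ and let $\mathcal F$ be clippable. For every distribution of views and every $B\ge3$,*
$$
\operatorname{Var}Z_B\lesssim\frac1{\alpha^{2\gamma}B}+\mathbf 1_{\{\gamma=1\}}\frac{\log^2B}B.
$$
*Moreover, for every $N\ge2$,*
$$
\frac1N\sum_{B=N+1}^{2N}\operatorname{Var}Z_B\lesssim
\begin{cases}
\dfrac1{\alpha^\gamma N},&\gamma>1,\\[2mm]
\dfrac{\log(1/\alpha)}N\Big(\dfrac1\alpha+\log N\Big),&\gamma=1.
\end{cases}
$$
*Both bounds also hold for independent samples with $m=n=B$.*

The proof is in Appendix A.5. Adding a pair may lower the objective considerably, but on average it can raise it only slightly. Since the objective is bounded, large drops must be rare.

By Markov's inequality, the variance is $o(1)$ for all but an $o(1)$ fraction of batch sizes in $(N,2N]$ whenever $\alpha\gg N^{-1/\gamma}$ and $\gamma>1$. For $\gamma=1$, the same holds whenever $\alpha\gg(\log N)/N$.

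## 6 Conclusion and Discussion

We determined how much skew a trained Rényi objective needs in the worst case. The answer is $n^{-1/\kappa}$ for unrestricted critics and $n^{-1/(2\kappa)}$ for arbitrary clippable classes. The smaller amount also suffices for Lipschitz classes when $\gamma\le2$. When $\gamma\ge1$, it suffices for any clippable class at most batch sizes, up to a logarithm at $\gamma=1$.

**Limitations and future works.** Our results concern the variance of the optimal value, not its bias or the variance of stochastic gradients. The constants depend on $\gamma$. For Lipschitz classes with $\gamma>2$, we do not know whether the rate of Theorem 4.1 holds at every sample size. We also give no lower bound specific to in-batch negatives.

## A Proofs

We use the Efron–Stein inequality [19, Theorem 3.1] in the following form. If $F$ is a square-integrable function of independent variables and $F_i$ does not depend on the $i$-th one, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$. Applied to the two whole samples $X$ and $Y$, it gives
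$$
\operatorname{Var}F\le\mathbb E\operatorname{Var}(F\mid X)+\mathbb E\operatorname{Var}(F\mid Y).\tag{6}
$$

### A.1 A linear form of the objective

Let $\mathcal F$ be clippable. Define
$$
u(t)=\frac{t^{\gamma-1}}{\gamma-1}\quad(u(t)=\log t\text{ if }\gamma=1),\qquad v(t)=\frac{t^\gamma}\gamma,\qquad\rho=u-\alpha v.
$$
Values at $0$ are limits, and $0\cdot\infty=0$. Both $u$ and $v$ are increasing, and $\rho'(t)=t^{\gamma-2}(1-\alpha t)$.

Let $\mu,\nu$ be finite measures on a finite set $\Omega$, and put $M=\alpha\mu+\bar\alpha\nu$. Let $\mathcal K\subset[0,\infty)^\Omega$ be the closure of $\{e^f|_\Omega:f\in\mathcal F\}$. It is a cone, closed under maxima and minima with positive constants. Set
$$
J(h)=\mu u(h)-Mv(h)=\mu\rho(h)-\bar\alpha\,\nu v(h),\qquad S(\mu,\nu)=\sup_{h\in\mathcal K}J(h).
$$
By continuity, $S$ is also the supremum over $h=e^f$. Hence it does not change if $\Omega$ is enlarged.

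**Lemma A.1.** *The supremum $S$ is attained at some $h\le1/\alpha$. Suppose that $\mu,\nu$ are probability measures. Let $Z$ be the corresponding supremum of (3), and put $H=e^{\gamma(\gamma-1)Z}$. Then $S=H/(\gamma(\gamma-1))$ if $\gamma\ne1$, and $S=Z-1$ if $\gamma=1$. Every maximizer satisfies*
$$
\mu h^{\gamma-1}=Mh^\gamma=H\ge H_0:=\min\{1,\alpha^{1-\gamma}\}.\tag{7}
$$

*Proof.* Replacing $h$ by $h\wedge(1/\alpha)$ does not decrease $\rho(h)$ or increase $v(h)$. Compactness then gives a maximizer.

For $h=e^f$, the function $t\mapsto J(th)$ is maximized at $t=\mu h^{\gamma-1}/Mh^\gamma$. Its maximum is $e^{\gamma(\gamma-1)\hat{\mathcal I}(f)}/(\gamma(\gamma-1))$, or $\hat{\mathcal I}(f)-1$ if $\gamma=1$. Both expressions increase with $\hat{\mathcal I}(f)$, which proves the formula for $S$.

At a maximizer, the derivative at $t=1$ vanishes. This gives the equalities in (7), and the inequality follows from (4). ∎

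Note that $\alpha^\gamma H_0=r$, and that $H_0=s^\gamma$ when $\gamma<1$.

**Lemma A.2.** *(a) We have $\operatorname{Var}Z\lesssim\operatorname{Var}S/(H_0\,\mathbb EH)$.*

*(b) Fix $P,Q,\mathcal F,m,n$. Suppose that $\operatorname{Var}Z\lesssim A(\alpha)+T(\alpha)$ for all $\alpha\le1/2$. Here $A\ge0$ is nonincreasing, and $T$ is a positive combination of at most two negative powers of $\alpha$, with exponents depending only on $\gamma$. Then $\operatorname{Var}Z\lesssim A(\alpha)+\Lambda(T(\alpha))$.*

*Proof.* (a) The case $\gamma=1$ is immediate. Otherwise, use the inequality between the geometric and logarithmic means,
$$
(\log x-\log y)^2\le\frac{(x-y)^2}{xy},\tag{8}
$$
with $x=H$ and $y=\mathbb EH$.

(b) We may assume $T(\alpha)>1$. For $\alpha\le\alpha'\le1/2$, we have $(\alpha/\alpha')M_{\alpha'}\le M_\alpha\le2M_{\alpha'}$. Hence
$$
|Z_\alpha-Z_{\alpha'}|\le\gamma^{-1}\log(2\alpha'/\alpha).
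$$
Let $\kappa_0$ be the smallest absolute exponent in $T$, and take $\alpha'=\min\{1/2,\alpha T(\alpha)^{1/\kappa_0}\}$. Either $T(\alpha')\le1$, or $\alpha'=1/2$ and (4) applies. In both cases $\operatorname{Var}Z_{\alpha'}\lesssim A(\alpha)+1$. Therefore $\operatorname{Var}Z_\alpha\lesssim A(\alpha)+(1+\log T(\alpha))^2$. ∎

Since $\Lambda(x+y)\asymp\Lambda(x)+\Lambda(y)$, it suffices to prove the upper bounds of Theorems 4.1 and 4.2 with each $\Lambda(t)$ replaced by $t$.

Now take $\mu=P_m$ and $\nu=Q_n$, and let $h\le1/\alpha$ be a maximizer. Define
$$
S_i^+=S(\mu-\delta_{X_i}/m,\nu),\qquad S_j^-=S(\mu,\nu-\delta_{Y_j}/n).
$$
These do not depend on $X_i$ and $Y_j$, respectively. If $\gamma>1$, then $0\le\rho\le u$ on $[0,1/\alpha]$, so $0\le S-S_i^+\le u(h(X_i))/m$. By (7), every clippable class therefore satisfies
$$
\sum_i(S-S_i^+)^2\lesssim\frac{\mu h^{2\gamma-2}}m\le\frac H{sm}\qquad(\gamma>1).\tag{9}
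$$

### A.2 Proof of the upper bounds in Theorem 4.1

Let $\mathcal F$ be a Lipschitz class and let $\Omega$ be the set of sample points. The constraints have the form $h(x)\le e^{d(x,y)}h(y)$. Thus $\mathcal K$ is closed under $h\vee g$, $h\wedge g$ and $(h^\beta+g^\beta)^{1/\beta}$ for every $\beta>0$.

**Lemma A.3.** *Let $\mu,M$ be any finite measures on $\Omega$, with $M$ of full support. Then $G(h)=\mu u(h)-Mv(h)$ has a unique maximizer $h[\mu,M]$ in $\mathcal K$. If $a,b>0$, $\mu'\le a\mu$ and $M'\ge bM$, then*
$$
h[\mu',M']\le(a/b)\,h[\mu,M].
$$

*Proof.* A maximizer exists because $G$ is upper semicontinuous and tends to $-\infty$ as $\|h\|\to\infty$. Choose $\max\{0,\gamma-1\}<\beta<\gamma$. In the variable $h^\beta$, the feasible set is convex, $u$ is concave and $v$ is strictly convex. Hence the maximizer is unique.

Scaling gives $h[a\mu,bM]=(a/b)h[\mu,M]$, so we may assume $a=b=1$. Let $h,h'$ be the maximizers of the two objectives $G,G'$. On $\{h'>h\}$, put $\Delta u=u(h')-u(h)\ge0$ and $\Delta v=v(h')-v(h)\ge0$, and set both to zero elsewhere. Then
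$$
G'(h')-G'(h\wedge h')=\mu'\Delta u-M'\Delta v\le\mu\Delta u-M\Delta v=G(h\vee h')-G(h)\le0.
$$
Uniqueness gives $h'=h\wedge h'$. ∎

We need one more optimality condition for the empirical maximizer $h$. The function $g_\epsilon=(h^\gamma+\epsilon)^{1/\gamma}$ belongs to $\mathcal K$, and $\frac d{d\epsilon}J(g_\epsilon)=\gamma^{-1}(\mu g_\epsilon^{-1}-1)$. This derivative cannot be positive for all small $\epsilon>0$. Letting $\epsilon\downarrow0$ gives
$$
\mu h^{-1}\le1,\qquad\text{and hence}\qquad h(X_i)\ge1/m.\tag{10}
$$

**Removing a negative, $\gamma\le2$.** Multiply the weight of $Y_j$ by $w\in[0,1]$. Let $\phi(w)$ be the optimal value, and let $h_w$ be the maximizer for $w>0$. The function $\phi$ is a finite-valued supremum of affine functions, so it is convex and continuous on $[0,1]$. It has the subgradient $-\bar\alpha v(h_w(Y_j))/n$ at $w$. Thus
$$
S_j^--S=\frac{\bar\alpha}{\gamma n}\int_0^1h_w(Y_j)^\gamma\,dw.
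$$
The new mixture is at least $wM$. Lemmas A.1 and A.3 therefore give $h_w\le\min\{h/w,1/\alpha\}$. Put $x=\alpha h(Y_j)\le1$. Since $\gamma\le2$, Jensen's inequality gives
$$
\int_0^1\min\{x/w,1\}^\gamma dw\le\Big(\int_0^1\min\{x/w,1\}^2dw\Big)^{\gamma/2}\le(2x)^{\gamma/2}.
$$
We square, sum over $j$, and use $\bar\alpha\,\nu h^\gamma\le H$ to obtain
$$
\sum_j(S_j^--S)^2\le\frac{2^\gamma H}{\gamma^2\alpha^\gamma n}.\tag{11}
$$

**Removing a positive, $\gamma\le1$.** Multiply the weight of $X_i$ by $w$. The new measures satisfy $w\mu\le\mu_w\le\mu$ and $wM\le M_w\le M$. Hence $wh\le h_w\le\min\{h/w,1/\alpha\}$. As above,
$$
S-S_i^+=\frac1m\int_0^1\rho(h_w(X_i))\,dw.
$$

If $\gamma=1$, then $|\rho(t)|\le1+|\log t|$ for $t\le1/\alpha$. This gives $|S-S_i^+|\le(2+|\log h(X_i)|)/m$. Since $\log^2t\le1/t$ on $(0,1]$, (10) gives $\mu\log^2h\le1+\log^2(1/\alpha)$. By Minkowski's inequality,
$$
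\sum_i(S-S_i^+)^2\le\frac{(3+\log(1/\alpha))^2}m.\tag{12}
$$

If $\gamma<1$, then $|\rho(t)|\lesssim t^{\gamma-1}$ for $t\le1/\alpha$. This gives $|S-S_i^+|\lesssim h(X_i)^{\gamma-1}/m$. For $\gamma\ge1/2$, Hölder's inequality with (7) and (10) yields
$$
\mu h^{2\gamma-2}\le(\mu h^{\gamma-1})^{2-1/\gamma}(\mu h^{-1})^{1/\gamma-1}\le H^{2-1/\gamma}\le HH_0/s.
$$
For $\gamma<1/2$, (10) yields $\mu h^{2\gamma-2}\le m^{1-2\gamma}$. Since $HH_0\ge s^{2\gamma}$, both cases give
$$
\sum_i(S-S_i^+)^2\lesssim HH_0\,(sm)^{-\min\{1,2\gamma\}}.\tag{13}
$$

Apply Efron–Stein with (11) and one of (9), (12) and (13), and then apply Lemma A.2. This proves the upper bounds for $\gamma\le2$. At $\gamma=1$ we have $H=1$ and $S=Z-1$, so (11) and (12) give the explicit bound.

**The unrestricted class, $\gamma>2$.** Condition on the positives. Let $N_x$ count the negatives equal to $x$. Then
$$
H=\sum_{x:\mu(x)>0}\phi_x(N_x),\qquad\phi_x(k)=L\,z_x^\gamma(z_x+k)^{1-\gamma},
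$$
where $z_x=n\alpha\mu(x)/\bar\alpha$ and $L=\bar\alpha/(\alpha^\gamma n)$. Multinomial counts are negatively associated [20], so nonincreasing functions of distinct counts have nonpositive covariance. Thus $\operatorname{Var}(H\mid X)\le\sum_x\operatorname{Var}\phi_x(N_x)$.

If $z_x\le1$, then $0\le\phi_x\le L$, so $\operatorname{Var}\phi_x(N_x)\le L\,\mathbb E\phi_x(N_x)$. If $z_x>1$ and $k\ge1$, then
$$
0\le\phi_x(k-1)-\phi_x(k)\le(\gamma-1)L\Big(\frac{z_x}{z_x+k-1}\Big)^\gamma\lesssim\min\Big\{L,\frac{\phi_x(k)}k\Big\}.
$$
Efron–Stein for the binomial variable $N_x$ now gives
$$
\operatorname{Var}\phi_x(N_x)\le\mathbb E\big[N_x(\phi_x(N_x-1)-\phi_x(N_x))^2\big]\lesssim L\,\mathbb E\phi_x(N_x).
$$
Hence $\operatorname{Var}(H\mid X)\lesssim L\,\mathbb E(H\mid X)$. By (9) and Efron–Stein, $\mathbb E\operatorname{Var}(H\mid Y)\lesssim\mathbb EH/(sm)$. Inequality (6) and Lemma A.2 complete the proof. ∎

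### A.3 Proof of the upper bound in Theorem 4.2

**Lemma A.4.** *Let $\mathcal F$ be clippable and $\delta\in(0,1]$. Let $\mu,\mu',\nu,\nu'$ be finitely supported probability measures with $\mathrm{TV}(\mu,\mu')\le\delta$ and $\mathrm{TV}(\nu,\nu')\le\delta$. Then*
$$
|S(\mu,\nu)-S(\mu,\nu')|\le\frac\delta{\gamma\alpha^\gamma},\qquad
|S(\mu,\nu)-S(\mu',\nu)|\lesssim\begin{cases}\delta/s,&\gamma>1,\\ \delta\log\big(e/(\alpha\delta)\big),&\gamma=1,\\ \delta^\gamma,&\gamma<1.\end{cases}
$$

*Proof.* The first bound holds because $0\le v(h)\le\alpha^{-\gamma}/\gamma$ whenever $h\le1/\alpha$.

For the second, let $h\le1/\alpha$ be optimal for $(\mu,\nu)$. Replacing it by $h\vee\delta$ lowers $J$ by at most $\delta^\gamma/\gamma$. Replacing $\mu$ by $\mu'$ then lowers $J$ by at most
$$
\delta\big(\rho(1/\alpha)-\rho(\delta)\big)\le\delta\int_\delta^{1/\alpha}t^{\gamma-2}dt.
$$
Evaluating the integral and exchanging $\mu$ and $\mu'$ proves the claim. ∎

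Replacing one negative by a fixed point moves $\nu$ by at most $1/n$. Lemma A.4 and Efron–Stein give
$$
\operatorname{Var}(S\mid X)\lesssim\frac1{\alpha^{2\gamma}n}=\frac{H_0^2}{r^2n}.
$$
For $\gamma=1$, the same argument gives $\operatorname{Var}(S\mid Y)\lesssim\log^2(m/\alpha)/m$. For $\gamma>1$, (9) gives $\mathbb E\operatorname{Var}(S\mid Y)\lesssim\mathbb EH/(sm)$.

For $\gamma<1$, condition on $Y$ and let $\bar S$ be a median of $S$. Let $D$ be the Hamming distance from $(X_1,\dots,X_m)$ to the set $\{S\le\bar S\}$. Efron–Stein gives $\operatorname{Var}D\le m$. Since $\mathbb P(D>0)\le1/2$, Cauchy–Schwarz gives $(\mathbb ED)^2\le\mathbb ED^2/2$. Hence $\mathbb ED^2\le2m$. By Lemma A.4 and Jensen's inequality,
$$
\mathbb E(S-\bar S)_+^2\lesssim\mathbb E(D/m)^{2\gamma}\lesssim m^{-\gamma}.
$$
The negative part is bounded in the same way, so $\operatorname{Var}(S\mid Y)\lesssim m^{-\gamma}=H_0^2(s^2m)^{-\gamma}$.

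In each case, (6) and Lemma A.2 give the stated bound. ∎

### A.4 Proof of the lower bounds in Theorems 4.1 and 4.2

Say that a random variable $U\in[0,1]$ has *gap* $(\ell_0,\ell_1,\ell_2)$, where $\ell_0<\ell_1\le\ell_2$, if
$$
\mathbb P(U\le\ell_0)\ge c_0\quad\text{and}\quad\mathbb P(\ell_1\le U\le\ell_2)\ge c_0
$$
for an absolute constant $c_0>0$. If $g$ is monotone on $[0,\ell_2]$, comparing two independent copies gives
$$
\operatorname{Var}g(U)\ge c_0^2\,\big(g(\ell_1)-g(\ell_0)\big)^2.\tag{14}
$$
We call $|g(\ell_1)-g(\ell_0)|$ the *increment*.

**Lemma A.5.** *Let $N\ge1$.*

*(i) For each $x\in(0,1/2]$, some binomial frequency on $N$ trials has a gap with $\ell_0\le x$, $\ell_1-\ell_0\ge\frac13\sqrt{x/N}$ and $\ell_2\le\max\{x,1/N\}$.*

*(ii) Some binomial frequency on $N$ trials has gap $(0,\epsilon/2,\epsilon)$ with $\epsilon=1/N$.*

*(iii) The variable $(\mathrm{Bin}(N,1/2)-\lfloor N/2\rfloor)_+/N$ has gap $(0,\epsilon/2,\epsilon)$ with $\epsilon=N^{-1/2}$.*

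*Proof.* For an integer $1\le k\le N/2$, we claim that $\mathrm{Bin}(N,k/N)/N$ has gap $N^{-1}(k-\sqrt k,\,k-\sqrt k/2,\,k)$. The variance of the count lies in $[k/2,k]$. The Berry–Esseen theorem therefore proves the claim for $k$ above an absolute constant. For smaller $k$, the counts $0$ and $k$ each have probability at least $(1-k/N)^N\ge4^{-k}$. For $N=k=1$, a fair coin has the same gap.

Taking $k=\max\{1,\lfloor Nx\rfloor\}$ proves (i), and taking $k=1$ proves (ii).

In (iii), the variable vanishes with probability at least $1/2$. The probability of $[\epsilon/2,\epsilon]$ has a positive limit by the central limit theorem. It is positive for each $N$, because the value $\lfloor\sqrt N\rfloor/N$ is attainable. ∎

**The two constructions.** Write $z(a,b)=R_\gamma^{(\alpha)}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))$. For Theorem 4.1, take $P=\mathrm{Ber}(p)$ and $Q=\mathrm{Ber}(q)$. Then $Z=z(a,b)$, where $a$ and $b$ are independent binomial frequencies.

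For Theorem 4.2, attach to both distributions an independent uniform coordinate in $[0,1]$, and let $E=\{1\}\times[0,1]$. Take the clippable class
$$
\big\{\lambda_0+\lambda_1\mathbf 1_{(E\cup T_+)\setminus T_-}:\ \lambda_0\in\mathbb R,\ \lambda_1\ge0,\ |T_+|\le k_+,\ |T_-|\le k_-\big\}.
$$
Fix a set with empirical masses $a$ and $b$. By Lemma A.1, optimizing over $\lambda_0,\lambda_1$ amounts to maximizing
$$
a\rho(h_1)+(1-a)\rho(h_0)-\bar\alpha\big(bv(h_1)+(1-b)v(h_0)\big)
$$
over $0<h_0\le h_1\le1/\alpha$. The supremum is nondecreasing in $a$ and nonincreasing in $b$. If $a\ge b$, the unconstrained optimum already satisfies $h_0\le h_1$.

The sample points are almost surely distinct. Hence $Z$ is a function of the independent variables
$$
a=\min\{1,P_m(E)+k_+/m\},\qquad b=(Q_n(E)-k_-/n)_+,
$$
and it equals $z(a,b)$ when $a\ge b$. Taking $k_+=0$ or $k_-=0$ gives a binomial frequency. Taking $p=1/2$ and $k_+=\lfloor m/2\rfloor$ makes $1-a$ the variable in (iii). Taking $q=1/2$ and $k_-=\lfloor n/2\rfloor$ does the same for $b$.

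In both constructions, $\operatorname{Var}Z$ is a polynomial in $(p,q)$. We may therefore use boundary values and then perturb them into $(0,1)^2$. It suffices to attain each of the two terms separately. We use (14) throughout, together with $\log^2(1+ct)\asymp\Lambda(t^2)$.

**The term in $m$.** Take $q=0$. Put $g(a)=z(a,0)$, $w=1-a$ and $h_0=w/(1-\alpha a)\le\min\{1,2w\}$. Direct differentiation gives
$$
g'(a)=\frac1H\int_{h_0}^{1/\alpha}t^{\gamma-2}(1-\alpha t)\,dt\ge\frac1{4H}\int_{h_0}^{3/(4\alpha)}t^{\gamma-2}dt,
$$
where $H=a\alpha^{1-\gamma}+w^\gamma(1-\alpha a)^{1-\gamma}$. Note that $h_0\le1/(2\alpha)$.

- If $\gamma>1$, the last integral is $\gtrsim1/s$ and $H\le1+a/s$. Thus $g'\gtrsim1/(s+a)$. Choosing $a$ as in (i) with $x=s/2$ gives an increment $\gtrsim\log(1+c/\sqrt{sm})$.

- If $\gamma=1$, then $H=1$ and $g'\gtrsim\log(1/(\alpha w))$. Choosing $w$ as in (i) with $x=1/2$ gives an increment $\gtrsim\log(1/\alpha)/\sqrt m$. Choosing $w$ as in (iii) gives an increment $\gtrsim\log(m/\alpha)/\sqrt m$.

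- If $\gamma<1$, the last integral is $\gtrsim w^{\gamma-1}$ and $H\le s^\gamma+w^\gamma$. Thus
$$
g'\gtrsim\frac{w^{\gamma-1}}{s^\gamma+w^\gamma}\ge\frac1{2(s+w)}.
$$
Choosing $w$ as in (i) with $x=s/2$ gives an increment $\gtrsim\log(1+c/\sqrt{sm})$. Choosing $w$ as in (ii) or (iii) gives an increment $\gtrsim\log(1+c(\epsilon/s)^\gamma)$. Its square has order $\Lambda((sm)^{-2\gamma})$ or $\Lambda((s^2m)^{-\gamma})$, respectively.

This proves every case of the term in $m$.

**The term in $n$, for $\gamma\le1$.** Take $p=1$. For every order,
$$
z(1,b)=-\gamma^{-1}\log(\alpha+\bar\alpha b).\tag{15}
$$
Choosing $b$ as in (i) with $x=\alpha$ gives an increment $\gtrsim\log(1+c/\sqrt{\alpha n})$. Choosing $b$ as in (iii) gives an increment $\gtrsim\log(1+c/(\alpha\sqrt n))$.

**The term in $n$, for $\gamma>1$.** Let $\epsilon=1/n$ for Theorem 4.1 and $\epsilon=n^{-1/2}$ for Theorem 4.2. In both cases, $b$ can be given gap $(0,\epsilon/2,\epsilon)$. Put
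$$
\theta=\max\{\alpha,\epsilon^{1/\gamma}\},\qquad p_0=\theta^{\gamma-1}.
$$
The target is $\Lambda(\epsilon/r)$ or $\Lambda(\epsilon^2/r^2)$, respectively. Both are $\lesssim(1+\log(\theta/\alpha))^2$.

If $\theta>1/2$, then $\epsilon>2^{-\gamma}$. Hence (15) gives an increment $\gtrsim\log(1/\alpha)$, which suffices. If $mp_0<1$, then $1/(sm)>(\theta/\alpha)^{\gamma-1}$, so the term in $m$ already dominates the target.

In the remaining case, take $p=\lceil mp_0\rceil/m\le2p_0$ and $k_+=0$. A binomial with integer mean has that mean as a median [21]. With Markov's inequality, this gives $\mathbb P(p_0\le a\le8p_0)\ge1/4$.

Condition on such an $a$, and let $t=\alpha a+\bar\alpha b$. For $b\le\theta^\gamma$, we have $b\le a/2$, $t\le3a/4$ and $t\le9\theta^\gamma$. In particular $a^\gamma t^{1-\gamma}\ge9^{1-\gamma}$, so
$$
H\le a^\gamma t^{1-\gamma}+1\lesssim a^\gamma t^{1-\gamma}.
$$
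Consequently,
$$
-\frac{\partial z}{\partial t}=\frac1{\gamma H}\Big[\Big(\frac at\Big)^\gamma-\Big(\frac{1-a}{1-t}\Big)^\gamma\Big]\gtrsim\frac1t.
$$
Any gap of $b$ with $\ell_2\le\theta^\gamma$ therefore gives an increment
$$
\gtrsim\log\Big(1+\frac{c(\ell_1-\ell_0)}{\alpha p_0+\ell_0}\Big).
$$

If $\epsilon>r$, then $\theta^\gamma=\epsilon$. The gap $(0,\epsilon/2,\epsilon)$ gives $\log(1+c\theta/\alpha)$, which suffices for both theorems.

If $\epsilon\le r$, then $\theta^\gamma=\alpha p_0=r$. Choice (i) with $x=r$ gives $\log(1+c/\sqrt{rn})$ for Theorem 4.1. Choice (iii) gives $\log(1+c/(r\sqrt n))$ for Theorem 4.2.

The inequality $\operatorname{Var}Z\ge\mathbb E\operatorname{Var}(Z\mid a)$ completes the proof. ∎

### A.5 Proof of Theorem 5.1

Let $\xi_i$ be the $i$-th positive. Let $S_B$ and $H_B$ be the quantities of Lemma A.1 for $(\mu_B,\nu_B)$. Write $\mu^{(i)},\nu^{(i)},S^{(i)}$ for the probability measures and optimal value of the batch with its $i$-th pair removed. For $B\ge3$,
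$$
\mu_B=\frac{B-1}B\mu^{(i)}+\frac1B\delta_{\xi_i},\qquad\nu_B\ge\frac{B-2}B\nu^{(i)}.\tag{16}
$$
These relations also hold for independent samples, if the $i$-th pair is $(X_i,Y_i)$. The argument below therefore covers both settings.

By (16), removing a pair moves each measure by at most $2/B$ in total variation. Lemma A.4 gives
$$
|S_B-S_{B-1}|\lesssim\Delta_B:=\frac1{\alpha^\gamma B}+\mathbf 1_{\{\gamma=1\}}\frac{\log B}B.
$$
Since $H_B,H_{B-1}\ge1$, we also have $|Z_B-Z_{B-1}|\lesssim\Delta_B$. Efron–Stein and exchangeability give
$$
\operatorname{Var}Z_B\le B\,\mathbb E(Z_B-Z_{B-1})^2,\tag{17}
$$
which proves the first bound.

For the second, let $h\le1/\alpha$ be optimal for the full batch, and use it as a candidate for the smaller batch. By (16) and (7),
$$
S_B-S^{(i)}\le\frac{\rho(h(\xi_i))-\mu_B\rho(h)}{B-1}+\frac{2H_B}{\gamma(B-2)}.\tag{18}
$$
All sums over $B$ below run over $N<B\le2N$.

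**The case $\gamma>1$.** Here $\rho(h)\ge0$ and $\mu_B\rho(h)\le H_B/(\gamma-1)$. Averaging the positive part of (18) over $i$ gives $B^{-1}\sum_i(S_B-S^{(i)})_+\lesssim H_B/B$. Put $U_B=1/H_B\in(0,1]$. By exchangeability,
$$
\mathbb E(U_{B-1}-U_B)_+\le\mathbb E\frac{(H_B-H_{B-1})_+}{H_B}\lesssim\frac1B.
$$
Telescoping yields
$$
\mathbb E\sum_B|U_B-U_{B-1}|=\mathbb E(U_{2N}-U_N)+2\sum_B\mathbb E(U_{B-1}-U_B)_+\lesssim1.
$$
By (8),
$$
(Z_B-Z_{B-1})^2\lesssim\frac{(H_B-H_{B-1})^2}{H_BH_{B-1}}\lesssim\Delta_N|U_B-U_{B-1}|.
$$
Hence $\sum_B\mathbb E(Z_B-Z_{B-1})^2\lesssim\Delta_N$.

**The case $\gamma=1$.** Here $\rho\le\log(1/\alpha)-1$ and $\mu_B\rho(h)\ge S_B\ge-1$. Thus (18) gives $(Z_B-Z_{B-1})_+\lesssim\log(1/\alpha)/B$. Telescoping and (4) yield $\sum_B|Z_B-Z_{B-1}|\lesssim\log(1/\alpha)$. Hence $\sum_B(Z_B-Z_{B-1})^2\lesssim\Delta_N\log(1/\alpha)$.

In both cases, (17) gives $N^{-1}\sum_B\operatorname{Var}Z_B\le2\sum_B\mathbb E(Z_B-Z_{B-1})^2$, which proves the second bound. ∎
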